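# Discrete Optimal Control: The Accessory Problem without Linear Controllability

Claude

*Autonomous unpublished manuscript*

We study weak local minima of a nonlinear discrete optimal control problem with $C^2$ data, unconstrained controls, and an equality constraint on the final state. Let $d$ be the corank of the linearized endpoint map. For $d=0$, Hilscher and Zeidan obtained a normal multiplier with nonnegative second variation. We replace their linear controllability hypothesis by a nonlinear one: the endpoint can be steered continuously, at a cost at most proportional to its displacement. Then there is a normal multiplier whose second variation has index at most $d$. Without any controllability, one possibly abnormal multiplier has index at most $d$ and is nonnegative on all variations, of any order, localized in intervals that avoid at most $d$ exceptional stages. Both results come from a theorem on variations that depend on the multiplier. The bounds are attained for every $d$.

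*Key Words:* discrete optimal control; accessory problem; second variation; abnormal extremal; Morse index; high-order variation; controllability.

## 1. INTRODUCTION

Intervals of stages are intervals of integers, and $J:=[0,N]$. Gradients are rows. We consider the problem

$$
\begin{aligned}
&\text{minimize}\quad \mathcal F(x,u):=K(x_{N+1})+\sum_{k=0}^N g(k,x_{k+1},u_k),\\
&\Delta x_k=f(k,x_{k+1},u_k),\quad k\in J,\qquad x_0\ \text{given},\qquad \varphi(x_{N+1})=0,
\end{aligned}
\tag{P}
$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $\varphi:\mathbb R^n\to\mathbb R^r$. Throughout, $(\hat x,\hat u)$ is a *weak local minimum*, that is, a feasible pair whose cost is not larger than that of any nearby feasible pair. Our standing assumption is the following.

**(A)** The functions $f(k,\cdot,\cdot)$, $g(k,\cdot,\cdot)$, $K$, $\varphi$ are of class $C^2$, and $I-f_x(k,\hat x_{k+1},\hat u_k)$ is invertible for $k\in J$.

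Let $d$ denote the corank at $\hat u$ of the map $u\mapsto\varphi(x_{N+1})$. The case $d=0$ is called $M$-controllability in [12]. In this case Hilscher and Zeidan [12, Theorem 3] proved that there is a unique multiplier with $\lambda_0=1$ and that its second variation is nonnegative. Under further assumptions they translated this into conditions on conjugate intervals and Riccati equations. That theory was refined in [13], and nonnegative discrete quadratic functionals were characterized without normality in [9].

For $d\ge1$, nonnegativity gives way to an estimate of the index. By a theorem of Arutyunov [3], for every solution of the linearized constraints there is a multiplier of index at most $d$ whose second variation is nonnegative at that solution. See also Agrachev and Sarychev [1]. Arutyunov and Karamzin [4] lowered the index bound to $d-1$. Second-order conditions for abnormal discrete systems are given in [5, 6, 16].

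These index conditions involve only two derivatives of the constraints. If the second variation of an abnormal multiplier vanishes identically, as happens for $\Delta x_k=u_k^3$ at $\hat u=0$, then that multiplier satisfies them whatever the cost may be. Variations of higher order can detect such situations, and they are well developed in continuous time [7, 14]. For discrete problems with a free final state, see [15].

The aim of this paper is to make the index estimate and the information of higher order hold for the same multiplier. Under (A), we prove the following.

1. For every continuous field of variations on the set of multipliers, some multiplier of index at most $d$ is nonnegative on the variation assigned to it (Theorem 1). Constant fields of second order give Arutyunov's theorem for (P).
2. If the endpoint can be steered continuously at a cost at most proportional to its displacement, then some multiplier with $\lambda_0=1$ has index at most $d$ (Theorem 2). The steering controls need not satisfy a Lipschitz or Hölder estimate. The case $d=0$ is [12, Theorem 3].
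3. With no controllability, some multiplier of index at most $d$ is nonnegative on all variations localized in intervals that avoid a set of at most $d$ stages (Theorem 3). The intervals may overlap and may have any length.

For $d\ge1$ these theorems do not assert nonnegativity of the second variation on the whole horizon, and they do not contain the bound $d-1$ of [4]. Theorem 4 shows that this is unavoidable: each of the three statements becomes false with index $d-1$.

Several of our tools are borrowed. The use of Brouwer's theorem in multiplier rules is classical [11], and so is the addition of variations made at different times [14]. The idea that nonconvexity affects only a bounded number of summands goes back to the Shapley–Folkman lemma [17]. The selection in Lemma 4 is in the spirit of Aharoni and Haxell [2] and uses the usual greedy rule for intervals.

Section 2 describes the multipliers and introduces the controllability notion. Section 3 constructs fields of variations. The theorem on the accessory problem is proved in Section 4 and applied to (P) in Section 5. Section 6 contains the examples.

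## 2. PRELIMINARY RESULTS

By (A), each $u$ near $\hat u$ determines a unique solution $x(u)$ of the equation of motion near $\hat x$ with the given $x_0$. This solution is $C^2$ in $u$. Put

$$
\Phi(u)=(\Phi_0(u),\Phi_1(u)):=\big(\mathcal F(x(u),u)-\mathcal F(\hat x,\hat u),\ \varphi(x_{N+1}(u))\big).
$$

Derivatives of the data are evaluated along $(\hat x,\hat u)$, and $M:=\nabla\varphi(\hat x_{N+1})$. We have $D\Phi_1(\hat u)v=M\eta_{N+1}$, where $\eta$ solves

$$
\Delta\eta_k=f_x\eta_{k+1}+f_uv_k,\quad k\in J,\qquad \eta_0=0. \tag{1}
$$

Set $\mathcal D:=\operatorname{Ker}D\Phi_1(\hat u)$. By definition, $d=r-\operatorname{rank}D\Phi_1(\hat u)$.

For $\lambda=(\lambda_0,\gamma)\in\mathbb R\times\mathbb R^r$, define $p$ by

$$
-\Delta p_k=\lambda_0g_x^T+f_x^Tp_k,\quad k\in J,\qquad p_{N+1}=M^T\gamma+\lambda_0\nabla K^T,
$$

and let $H_k(x,u):=p_k^Tf(k,x,u)+\lambda_0g(k,x,u)$. We call $\lambda\ne0$ a *multiplier* if $\lambda_0\ge0$ and $\nabla_uH_k=0$ on $J$. It is *normal* if $\lambda_0>0$. Its *second variation* is

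$$
\mathcal F_2(\lambda;v):=\frac12\eta_{N+1}^T\nabla^2(\lambda_0K+\gamma^T\varphi)\,\eta_{N+1}
+\frac12\sum_{k=0}^N\begin{pmatrix}\eta_{k+1}\\ v_k\end{pmatrix}^{T}\nabla^2H_k\begin{pmatrix}\eta_{k+1}\\ v_k\end{pmatrix}.
$$

The *index* $\operatorname{ind}\lambda$ is the largest dimension of a subspace of $\mathcal D$ on which this form is negative definite. Let $\Lambda$ be the set of multipliers of norm one. The set $\{\lambda\in\Lambda:\operatorname{ind}\lambda\le d\}$ is closed.

**Lemma 1.** *For any $\lambda$, put*

$$
\begin{aligned}
E_k(x,u)&:=H_k(x,u)-H_k(\hat x_{k+1},\hat u_k)-\nabla_xH_k\,(x-\hat x_{k+1}),\quad k\in J,\\
E_{N+1}(x)&:=\lambda_0[K(x)-K(\hat x_{N+1})]+\gamma^T\varphi(x)-p_{N+1}^T(x-\hat x_{N+1}).
\end{aligned}
$$

*Then*

$$
\lambda^T\Phi(u)=\sum_{k=0}^NE_k(x_{k+1}(u),u_k)+E_{N+1}(x_{N+1}(u)). \tag{2}
$$

*Hence $\nabla_uH_k=0$ on $J$ if and only if $\lambda^TD\Phi(\hat u)=0$. In that case $\mathcal F_2(\lambda;v)=\frac12\lambda^TD^2\Phi(\hat u)[v,v]$.*

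**Proof.** With $y:=x(u)-\hat x$, the adjoint equation gives

$$
\Delta(p_k^Ty_k)=p_k^T\Delta y_k-\nabla_xH_k\,y_{k+1}.
$$

Summing over $J$ and using $y_0=0$ yields (2). The other assertions follow by differentiating (2) once and twice. ∎

After an orthogonal change of coordinates in $\mathbb R^r$, we may write $\Phi_1=(\Phi^{\rm reg},\Phi^{\rm deg})$, where $D\Phi^{\rm reg}(\hat u)$ maps onto $\mathbb R^{r-d}$ and $D\Phi^{\rm deg}(\hat u)=0$. Accordingly, $\gamma=(\gamma^{\rm reg},\gamma^{\rm deg})$.

**Lemma 2.** *One of the following cases occurs.*

(I) *$D\Phi_0(\hat u)$ vanishes on $\mathcal D$. Then $\lambda\mapsto\gamma^{\rm deg}$ is a homeomorphism of $\Lambda$ onto the closed unit ball of $\mathbb R^d$, and $\lambda=(0,0,\gamma^{\rm deg})$ when $|\gamma^{\rm deg}|=1$.*

(II) *$D\Phi_0(\hat u)$ does not vanish on $\mathcal D$. Then $d\ge1$ and $\Lambda=\{(0,0,\gamma^{\rm deg}):|\gamma^{\rm deg}|=1\}$.*

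**Proof.** In case (I), $D\Phi_0(\hat u)=\beta^TD\Phi^{\rm reg}(\hat u)$ for some $\beta$. Thus $\Lambda$ is the hemisphere of unit vectors $(\lambda_0,-\lambda_0\beta,\gamma^{\rm deg})$ with $\lambda_0\ge0$. In case (II), the map $(\Phi_0,\Phi^{\rm reg})$ is a submersion at $\hat u$, which forces $\lambda_0=0$ and $\gamma^{\rm reg}=0$. If also $d=0$, then $\Phi$ is open at $\hat u$, contrary to minimality. ∎

**Definition 1** (controllability at linear cost). Let $\Omega\subset\mathbb R^r$ be nonempty, compact and convex, and put $\omega(\xi):=\max_{\gamma\in\Omega}(-\gamma^T\xi)$. The pair $(\hat x,\hat u)$ is *$\Omega$-controllable* if there is a continuous map $\xi\mapsto u(\xi)$, defined near $0\in\mathbb R^r$, such that $u(0)=\hat u$ and

$$
\Phi_1(u(\xi))=\xi+o(|\xi|),\qquad \Phi_0(u(\xi))\le\omega(\xi)+o(|\xi|).
$$

It is *controllable at linear cost* if this holds for some $\Omega$.

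**Remark 1.** If $\Omega$ is the ball of radius $c$ about the origin, then $\omega(\xi)=c|\xi|$. When $d=0$, the map $\Phi_1$ has a $C^1$ local right inverse. Hence $M$-controllability implies controllability at linear cost.

Definition 1 differs from calmness [10], which asks for the lower bound $\Phi_0\ge-c|\Phi_1|$ at all nearby controls. For instance, take $N=0$, $\Delta x_0=u_0^3$, $g=-u_0^2$, $K=0$, and $x_0=x_1=0$. This problem is not calm, but it is $\{0\}$-controllable by $u(\xi)=\xi^{1/3}$.

## 3. VARIATIONS AND FIELDS OF VARIATIONS

When $d\ge1$, a solution of the linearized constraints need not be tangent to a feasible family. We therefore work with families that may violate the endpoint constraint, and we parametrize them by the size of their effect on $\Phi$.

**Definition 2** (field of variations). A continuous map $\zeta=(\zeta_0,\zeta_1):\Lambda\to\mathbb R\times\mathbb R^r$ is a *field of variations* if there are controls $u_\varepsilon(\lambda)$, continuous in $\lambda$, such that

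$$
u_\varepsilon(\lambda)\to\hat u,\qquad
\Phi_0(u_\varepsilon(\lambda))\le\varepsilon\zeta_0(\lambda)+o(\varepsilon),\qquad
\Phi_1(u_\varepsilon(\lambda))=\varepsilon\zeta_1(\lambda)+o(\varepsilon)
$$

uniformly on $\Lambda$ as $\varepsilon\downarrow0$.

**Definition 3** (localized variation). Let $W=[a,b]\subseteq J$. A vector $\zeta=(\zeta_0,\zeta_1)$ is a *variation on $W$* if there is a continuous curve $u(\varepsilon)$, $0\le\varepsilon\le\varepsilon_0$, with $u(0)=\hat u$, such that

(i) $u_k(\varepsilon)=\hat u_k$ for $k\notin W$;

(ii) $x_{b+1}(u(\varepsilon))-\hat x_{b+1}=O(\varepsilon)$, if $b<N$;

(iii) $\Phi_0(u(\varepsilon))\le\varepsilon\zeta_0+o(\varepsilon)$ and $\Phi_1(u(\varepsilon))=\varepsilon\zeta_1+o(\varepsilon)$.

A multiplier $\lambda$ *supports* $W$ if $\lambda^T\zeta\ge0$ for all variations $\zeta$ on $W$.

**Remark 2.** Let $v\in\mathcal D$ vanish outside $W=[a,b]$, and suppose that $\eta_{b+1}=0$ in (1) if $b<N$. Choose the sign of $v$ so that $D\Phi_0(\hat u)v\le0$. The curve $\hat u+\sqrt\varepsilon\,v$ shows that $\zeta=\frac12D^2\Phi(\hat u)[v,v]$ is a variation on $W$. By Lemma 1, $\lambda^T\zeta=\mathcal F_2(\lambda;v)$ for every multiplier.

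The next lemma allows us to add variations on disjoint intervals.

**Lemma 3.** *Let $b<N$. Let $u^-$ agree with $u$ on $[0,b]$ and with $\hat u$ elsewhere, and let $u^+$ agree with $\hat u$ on $[0,b]$ and with $u$ elsewhere. Then, as $u\to\hat u$,*

$$
|\Phi(u)-\Phi(u^-)-\Phi(u^+)|\le o(1)\,|x_{b+1}(u)-\hat x_{b+1}|.
$$

**Proof.** Put $w:=(u_{b+1},\dots,u_N)$ and $y:=x_{b+1}(u)-\hat x_{b+1}$. The map $\Phi$ is the sum of a function of $u_0,\dots,u_b$ and a $C^2$ function $\Psi(x_{b+1}(u),w)$. Since $\Phi(\hat u)=0$, the difference in question equals

$$
\int_0^1\big[\Psi_x(\hat x_{b+1}+ty,w)-\Psi_x(\hat x_{b+1}+ty,\hat w)\big]y\,dt.
$$

The bracket tends to zero uniformly in $t$. ∎

The intervals that a multiplier fails to support change with the multiplier. We now select among them continuously, so that overlapping intervals are never used together.

**Lemma 4.** *Let $C\subseteq\Lambda$ be closed. Suppose that for each $\lambda\in C$ there are $d+1$ pairwise disjoint intervals, none of which is supported by $\lambda$. Then there is a field of variations with $\lambda^T\zeta(\lambda)<0$ on $C$.*

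**Proof.** For $X\subseteq\Lambda$, call an interval *$X$-negative* if it carries a variation $\zeta$ with $\lambda^T\zeta<0$ for all $\lambda\in X$. Put $b_0(X):=-1$. Let $b_i(X)$ be the least right endpoint of an $X$-negative interval contained in $[b_{i-1}(X)+1,N]$, as long as such an interval exists.

If $W_1,\dots,W_i$ are disjoint $X$-negative intervals listed from left to right, then induction shows that $b_i(X)$ exists and $b_i(X)\le\max W_i$. In particular,

$$
X'\subseteq X\quad\Longrightarrow\quad b_i(X')\le b_i(X)\quad\text{whenever }b_i(X)\text{ exists}. \tag{3}
$$

Call $X$ *rich* if $b_{d+1}(X)$ exists. Every point of $C$ has a rich neighborhood. By compactness, every sufficiently small set that meets $C$ is rich.

By Lemma 2, $\Lambda$ is a ball or a sphere of dimension at most $d$. For a simplex $\sigma$ of a triangulation of $\Lambda$, let $X_\sigma$ be the union of the closed simplices containing $\sigma$. Choose a finite triangulation so fine that $X_\sigma$ is rich whenever it meets $C$.

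For each $\sigma$ with $X_\sigma$ rich, put $i(\sigma):=d+1-\dim\sigma$. Choose an $X_\sigma$-negative interval

$$
W_\sigma\subseteq[\,b_{i(\sigma)-1}(X_\sigma)+1,\ b_{i(\sigma)}(X_\sigma)\,],
$$

together with a corresponding variation $\zeta^\sigma$ and its curve $u^\sigma(\cdot)$. If $\sigma$ is a proper face of $\tau$, then $X_\tau\subseteq X_\sigma$ and $i(\tau)\le i(\sigma)-1$. Hence (3) gives

$$
\max W_\tau\le b_{i(\tau)}(X_\tau)\le b_{i(\sigma)-1}(X_\sigma)<\min W_\sigma. \tag{4}
$$

Let $\theta_\sigma$ be the barycentric coordinate, in the first barycentric subdivision, that belongs to the barycenter of $\sigma$. These functions form a continuous partition of unity, and $\theta_\sigma$ vanishes outside $X_\sigma$. For each $\lambda$, the simplices with $\theta_\sigma(\lambda)>0$ form a chain under inclusion. Summing over the simplices with $X_\sigma$ rich, set

$$
\zeta(\lambda):=\sum_\sigma\theta_\sigma(\lambda)\zeta^\sigma,\qquad
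u_\varepsilon(\lambda):=\hat u+\sum_\sigma\big[u^\sigma(\varepsilon\theta_\sigma(\lambda))-\hat u\big].
$$

By (4), the terms with $\theta_\sigma(\lambda)>0$ belong to disjoint intervals. Split them off from left to right, using Lemma 3 and Definition 3(ii). This gives

$$
\Phi(u_\varepsilon(\lambda))=\sum_\sigma\Phi\big(u^\sigma(\varepsilon\theta_\sigma(\lambda))\big)+o(\varepsilon)
$$

uniformly in $\lambda$. Thus $\zeta$ is a field of variations.

Finally, let $\lambda\in C$. Every $\sigma$ with $\theta_\sigma(\lambda)>0$ satisfies $\lambda\in X_\sigma$. It therefore occurs in the sum and has $\lambda^T\zeta^\sigma<0$. Hence $\lambda^T\zeta(\lambda)<0$. ∎

## 4. THE ACCESSORY PROBLEM

In this section we combine a field of variations with the negative directions of the accessory problem. Lemma 3 does not apply, because both may act at the same stages. Their interaction can be much larger than either effect alone. The following lemma chooses the negative direction so that the interaction has the favorable sign, up to an arbitrarily small error.

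**Lemma 5.** *Let $G$ be a $C^2$ map from a neighborhood of $0\in\mathbb R^\nu$ into $\mathbb R^{1+r}$, with $G(0)=0$. Let $Z\subseteq\mathbb R^\nu$ be a subspace, and let $Q_\lambda$ be the Hessian of $\lambda^TG$ at $0$, restricted to $Z$. Put $\kappa:=\dim\Lambda$. Suppose that $\Lambda=C_1\cup C_2$ with $C_1,C_2$ closed, and that*

(i) *there are continuous maps $s_\varepsilon:\Lambda\to\mathbb R^\nu$, tending uniformly to $0$ as $\varepsilon\downarrow0$, with $\lambda^TG(s_\varepsilon(\lambda))<0$ on $C_1$;*

(ii) *$Q_\lambda$ has at least $\kappa+1$ negative eigenvalues for $\lambda\in C_2$.*

*Then for every small $\rho>0$ and every sufficiently small $\varepsilon$, there is a continuous $y:\Lambda\to Z$ with $|y|\le\rho$ and*

$$
\lambda^TG(s_\varepsilon(\lambda)+y(\lambda))<0\qquad\text{for all }\lambda\in\Lambda.
$$

**Proof.** We may assume $C_2\ne\emptyset$. Regard $Q_\lambda$ as a symmetric operator on $Z$. For $\delta>0$, let $P_\lambda$ be the positive part of $-\delta I-Q_\lambda$. It is Lipschitz in $\lambda$, and its range is spanned by the eigenvectors of $Q_\lambda$ with eigenvalues below $-\delta$. Fix $\delta$ so small that the relatively open set

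$$
O:=\{\lambda\in\Lambda:\operatorname{rank}P_\lambda\ge\kappa+1\}
$$

contains $C_2$. Let $\rho$ be so small that

$$
\lambda^TD^2G(z)[e,e]\le e^TQ_\lambda e+\delta/2 \tag{5}
$$

for $|z|\le2\rho$, $\lambda\in\Lambda$, and all unit vectors $e\in Z$. Let $\varepsilon$ be so small that $s:=s_\varepsilon$ satisfies $|s|\le\rho$ and $|G(s)|\le\delta\rho^2/8$. Then choose $\alpha>0$ with

$$
\alpha\rho<\delta\rho^2/8,\qquad \lambda^TG(s(\lambda))+\alpha\rho<0\quad\text{on }C_1. \tag{6}
$$

Let $h(\lambda)$ be the orthogonal projection of $DG(s(\lambda))^T\lambda$ onto $Z$. Choose a Lipschitz map $\tilde h:\Lambda\to Z$ with $|h-\tilde h|<\alpha/2$. We claim that almost every $w\in Z$ satisfies

$$
P_\lambda(w-\tilde h(\lambda))\ne0\qquad\text{for all }\lambda\in O. \tag{7}
$$

To see this, fix $\lambda^*\in O$. Write $Z=Z'\oplus Z''$ orthogonally, where $Z'\subseteq\operatorname{Im}P_{\lambda^*}$ has dimension $\kappa+1$. For $\lambda$ near $\lambda^*$, the compression of $P_\lambda$ to $Z'$ is invertible. The equation $P_\lambda(w-\tilde h(\lambda))=0$ then determines the component $w'\in Z'$ as a locally Lipschitz function of $(\lambda,w'')$. The latter pair ranges over a manifold, possibly with boundary, of dimension $\kappa+\dim Z''=\dim Z-1$. So these vectors $w$ form a null set. A countable cover of $O$ proves the claim.

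Choose $w$ satisfying (7) with $|w|<\alpha/2$, and put

$$
e(\lambda):=\frac{P_\lambda(w-\tilde h(\lambda))}{|P_\lambda(w-\tilde h(\lambda))|},\qquad\lambda\in O.
$$

Then $e$ is continuous and $e^TQ_\lambda e\le-\delta$. Since $P_\lambda\ge0$, we have $(w-\tilde h)^Te\ge0$. Consequently

$$
h^Te\le(h-\tilde h+w)^Te\le\alpha.
$$

Let $\vartheta$ be a continuous function on $\Lambda$ with $0\le\vartheta\le1$, equal to $1$ on $C_2$ and with support in $O$. Set $y:=\rho\vartheta e$ on $O$ and $y:=0$ elsewhere. Taylor's formula and (5) give

$$
\lambda^TG(s+y)\le\lambda^TG(s)+\alpha\rho\vartheta-\tfrac14\delta\rho^2\vartheta^2 .
$$

On $C_1$ the right side is negative by (6). On $C_2$ it is less than $\delta\rho^2(\frac18+\frac18-\frac14)=0$. ∎

**Theorem 1** (second variation and fields of variations). *Let* (A) *hold and let $(\hat x,\hat u)$ be a weak local minimum for* (P). *For every field of variations $\zeta$ there is $\lambda\in\Lambda$ such that*

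$$
\operatorname{ind}\lambda\le d\qquad\text{and}\qquad\lambda^T\zeta(\lambda)\ge0 .
$$

**Proof.** Suppose not. Then the open sets $\{\lambda^T\zeta(\lambda)<0\}$ and $\{\operatorname{ind}\lambda\ge d+1\}$ cover $\Lambda$. They contain closed sets $C_1$ and $C_2$, respectively, which still cover $\Lambda$.

Complete $\Phi^{\rm reg}$ to a $C^2$ chart $u\mapsto(\Phi^{\rm reg}(u),z(u))$ near $\hat u$, with $z(u)\in\mathbb R^\nu$ and $z(\hat u)=0$. In case (II) of Lemma 2, take $z_1=\Phi_0$. Let $\psi(z)$ be the control with coordinates $(0,z)$, and put

$$
G:=\Phi\circ\psi=(G_0,0,G^{\rm deg}).
$$

By minimality, for small $z$,

$$
G^{\rm deg}(z)=0\quad\Longrightarrow\quad G_0(z)\ge0. \tag{8}
$$

In case (I), let $Z:=\mathbb R^\nu$; here $\kappa=d$. In case (II), let $Z:=\{z_1=0\}$; here $\kappa=d-1$. The derivative $D\psi(0)$ maps $\mathbb R^\nu$ isomorphically onto $\mathcal D$, and $\lambda^T\Phi$ is stationary at $\hat u$. So the Hessian of $\lambda^TG$ at $0$ has index $\operatorname{ind}\lambda$. Restriction to a hyperplane lowers the index by at most one. Thus hypoth esis (ii) of Lemma 5 holds in both cases.

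To verify hypothesis (i), take $u_\varepsilon$ from Definition 2 and fix $c>\max\zeta_0$. With $e_1$ the first coordinate vector, set

$$
s_\varepsilon(\lambda):=
\begin{cases}
z(u_\varepsilon(\lambda))&\text{in case (I)},\\
z(u_\varepsilon(\lambda))-c\varepsilon e_1&\text{in case (II)}.
\end{cases}
$$

In case (II), the first coordinate of $s_\varepsilon$ is negative for small $\varepsilon$. Since $\Phi^{\rm reg}(u_\varepsilon)=O(\varepsilon)$ and the inverse chart is Lipschitz, we have $\psi(s_\varepsilon)-u_\varepsilon=O(\varepsilon)$. Both controls tend to $\hat u$, where the gradient of $\lambda^T\Phi$ vanishes. Using also $\lambda_0\ge0$, we obtain

$$
\lambda^TG(s_\varepsilon(\lambda))=\lambda^T\Phi(u_\varepsilon(\lambda))+o(\varepsilon)\le\varepsilon\lambda^T\zeta(\lambda)+o(\varepsilon)
$$

uniformly on $\Lambda$. This is negative on $C_1$ for small $\varepsilon$.

Lemma 5 now yields a continuous map $s=s_\varepsilon+y$ with

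$$
\lambda^TG(s(\lambda))<0\qquad\text{on }\Lambda. \tag{9}
$$

Its values lie in a ball $B$ about the origin, so small that (8) holds there. In case (II) they lie in the convex set $B\cap\{z_1<0\}$, because $y$ takes values in $Z$.

By Lemma 2 we may regard $s$ as a function of $\mu=\gamma^{\rm deg}$. In case (I) it is defined on the closed unit ball of $\mathbb R^d$. In case (II) it is defined on the unit sphere, and we extend it continuously to the ball with values in $B\cap\{z_1<0\}$.

For $|\mu|=1$, inequality (9) reads $\mu^TG^{\rm deg}(s(\mu))<0$. Brouwer's theorem therefore gives $\mu^*$ with $G^{\rm deg}(s(\mu^*))=0$. (If $d=0$, take the only point of the ball.) In case (I), (9) implies $G_0(s(\mu^*))<0$. In case (II), the same inequality holds because $G_0(z)=z_1$. This contradicts (8). ∎

**Remark 3.** Each variation on $J$ defines a constant field. By Remark 2, for every $v\in\mathcal D$ there is thus a multiplier with $\operatorname{ind}\lambda\le d$ and $\mathcal F_2(\lambda;v)\ge0$. This is the condition of [3].

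## 5. OPTIMALITY CONDITIONS FOR PROBLEM (P)

Our first application replaces $M$-controllability by the notion of Definition 1.

**Theorem 2** (normal accessory problem). *Let* (A) *hold, and let $(\hat x,\hat u)$ be an $\Omega$-controllable weak local minimum for* (P). *Then there is a multiplier $\lambda=(1,\gamma)$ with $\gamma\in\Omega$ such that $\mathcal F_2(\lambda;\cdot)$ is nonnegative on a subspace of $\mathcal D$ of codimension at most $d$.*

**Proof.** For $\lambda=(\lambda_0,\gamma)\in\Lambda$, let $\pi(\lambda)$ be the point of $\lambda_0\Omega$ nearest to $\gamma$. Put $\xi(\lambda):=\pi(\lambda)-\gamma$. The nearest point is unique and $\Omega$ is compact, so $\xi$ is continuous. The controls $u(\varepsilon\xi(\lambda))$ from Definition 1 show that

$$
\zeta(\lambda):=\big(\omega(\xi(\lambda)),\ \xi(\lambda)\big)
$$

is a field of variations.

The projection inequality states that $(\pi-\gamma')^T\xi\le0$ for all $\gamma'\in\lambda_0\Omega$. Therefore

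$$
\lambda^T\zeta(\lambda)=\max_{\gamma'\in\lambda_0\Omega}(\gamma-\gamma')^T\xi(\lambda)\le-|\xi(\lambda)|^2 .
$$

The multiplier provided by Theorem 1 must then satisfy $\xi(\lambda)=0$, that is, $\gamma\in\lambda_0\Omega$. Since $\lambda\ne0$, we get $\lambda_0>0$. Divide by $\lambda_0$ and use $\operatorname{ind}\lambda\le d$. ∎

**Remark 4.** If $d=0$, then Theorem 2 applies by Remark 1, and $\Lambda$ is a single point by Lemma 2. We recover the existence, uniqueness and nonnegativity assertions of [12, Theorem 3]. If $\Omega=\{\gamma\}$, then for any $d$ the theorem identifies the multiplier to which the index bound applies.

The second application requires no controllability.

**Theorem 3** (necessary conditions of all orders). *Let* (A) *hold and let $(\hat x,\hat u)$ be a weak local minimum for* (P). *There are a multiplier $\lambda$ and a set $S\subseteq J$ with at most $d$ elements such that $\operatorname{ind}\lambda\le d$ and $\lambda$ supports every interval disjoint from $S$.*

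**Proof.** Let $C:=\{\lambda\in\Lambda:\operatorname{ind}\lambda\le d\}$. By Theorem 1, the conclusion of Lemma 4 fails for this closed set. Hence some $\lambda\in C$ has at most $d$ pairwise disjoint unsupported intervals.

Let $S$ consist of the numbers $b_i:=b_i(\{\lambda\})$, $i\ge1$, defined in the proof of Lemma 4. There are at most $d$ of them. If $[a,b]$ is not supported by $\lambda$, take the largest $i\ge0$ with $b_i<a$. Then $b_{i+1}$ exists and $a\le b_{i+1}\le b$. So $[a,b]$ meets $S$. ∎

**Corollary 1** (accessory problems on subintervals). *Let $\lambda$ and $S$ be as in Theorem 3, and let $W=[a,b]\subseteq J$ be disjoint from $S$.*

(i) *We have $\mathcal F_2(\lambda;v)\ge0$ for every $v\in\mathcal D$ that vanishes outside $W$ and, if $b<N$, satisfies $\eta_{b+1}=0$.*

(ii) *Let the data be of class $C^q$, $q\ge2$. Let $u(t)$ be a $C^q$ curve with $u(0)=\hat u$ that agrees with $\hat u$ outside $W$. Suppose that $\Phi(u(t))=O(t^q)$ and, if $b<N$, that $x_{b+1}(u(t))-\hat x_{b+1}=O(t^q)$. Then the coefficient of $t^q$ in*

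$$
\sum_{k\in W}E_k\big(x_{k+1}(u(t)),u_k(t)\big)+E_{N+1}\big(x_{N+1}(u(t))\big)
$$

*is nonnegative, and it vanishes if $q$ is odd.*

**Proof.** Part (i) follows from Remark 2. For (ii), write $\Phi(u(t))=t^q\zeta+o(t^q)$. The curve $u(\varepsilon^{1/q})$ shows that $\zeta$ is a variation on $W$. For odd $q$, the curve $u(-\varepsilon^{1/q})$ shows the same for $-\zeta$. In (2), the terms with $k<a$ vanish and those with $b<k\le N$ are $O(t^{2q})$. Hence the coefficient in question equals $\lambda^T\zeta$. ∎

**Remark 5.** By part (i), the accessory problem is nonnegative on each of the at most $d+1$ intervals that make up $J\setminus S$, with a common adjoint sequence $p$. The criteria for nonnegative quadratic functionals in [9, 12, 13] can thus be applied on each of them, subject to the hypotheses of those criteria.

## 6. SHARPNESS OF THE CONDITIONS

**Theorem 4.** *Let $q>d\ge1$ be integers. There is a problem* (P) *with scalar control and polynomial data satisfying* (A), *and a strict global minimum of corank $d$, with the following properties.*

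(i) *The minimum is controllable at linear cost.*

(ii) *Every normal multiplier has index $d$ and has $d$ pairwise disjoint unsupported intervals.*

(iii) *Every abnormal multiplier has $q$ pairwise disjoint unsupported intervals.*

*Consequently, the bound $d$ cannot be lowered in Theorems 1 and 2. Neither bound can be lowered in Theorem 3, even if the other is replaced by an arbitrary function of $d$.*

**Proof.** Take $x=(y^1,w^1,\dots,y^d,w^d)$, $x_0=0$, $K=0$, and $\varphi(x)=x$. Divide the horizon into $d$ consecutive blocks of $2q+2$ stages. In block $i$ only $y=y^i$ and $w=w^i$ change. Numbering the stages of a block by $j$, set

$$
\begin{array}{llll}
j=0: & \Delta y=u, & \Delta w=u^3, & g=-u^2,\\
1\le j\le2q: & \Delta y=0, & \Delta w=2yu^2+(-1)^ju^4, & g=u^4,\\
j=2q+1: & \Delta y=u, & \Delta w=0, & g=0 .
\end{array}
$$

The matrices $f_x$ are nilpotent, so (A) holds.

Within one block, put $s:=\sum_{j=1}^{2q}u_j^2$ and $T:=\sum_{j=1}^{2q}u_j^4\le s^2$. Feasibility means that

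$$
u_{2q+1}=-u_0,\qquad u_0(u_0^2+2s)+\sum_{j=1}^{2q}(-1)^ju_j^4=0 .
$$

If $s=0$, all controls in the block vanish. Otherwise $|u_0|\le T/(2s)\le\sqrt T/2$, and the cost of the block is $T-u_0^2\ge3T/4>0$. Thus the zero pair is a strict global minimum.

The linearized system reaches exactly the coordinates $y^i$, so the corank is $d$. The multipliers are the nonzero $\lambda$ with $\lambda_0\ge0$ whose $y$-components vanish.

To reach $(y^i,w^i)=(\alpha,\beta)$, use in block $i$ the controls

$$
u_1=\max(-\beta,0)^{1/4},\qquad u_2=\max(\beta,0)^{1/4},\qquad u_{2q+1}=\alpha,
$$

and set the others to zero. They are continuous in $(\alpha,\beta)$ and cost $|\beta|$. This proves (i).

The second variation is $-\lambda_0\sum_i(v_0^i)^2$, where $v^i_0$ belongs to the first stage of block $i$. The space $\mathcal D$ is given by $v^i_{2q+1}=-v^i_0$. For $\lambda_0>0$ the index is therefore $d$, and by Remark 2 none of the $d$ blocks is supported. This proves (ii).

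If $\lambda_0=0$, then the component $\gamma^i$ of $\gamma$ corresponding to some $w^i$ is nonzero. For $1\le j\le2q$, the control $u_j=\varepsilon^{1/4}$ in block $i$ gives a variation on a single stage, with $\lambda^T\zeta=(-1)^j\gamma^i$. This is negative for $q$ values of $j$, which proves (iii).

By (i) and (ii), Theorem 2 is false with $d-1$ in place of $d$. Hence so is Theorem 1, from which it was deduced. By (ii) and (iii), every multiplier requires $|S|\ge d$ in Theorem 3, and a multiplier of index less than $d$ requires $|S|\ge q$. Since $q$ is arbitrary, the last assertion follows. ∎

In the remaining examples, $N=0$, $K=0$, the boundary conditions are $x_0=x_1=0$, and the reference control is zero.

**Remark 6.** Neither the cost bound nor the continuity can be omitted from Definition 1.

For $\Delta x=u^3$ and $g=u$ with $u\in\mathbb R$, the only feasible control is $0$. The endpoint can be steered continuously, but there is no normal multiplier.

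For $\Delta x=u^3$ and $g=\operatorname{Re}u$ with $u\in\mathbb C=\mathbb R^2$, the only feasible control is again $0$. Every endpoint is reached at nonpositive cost, by a suitable but discontinuous choice of cube root. Again there is no normal multiplier.

**Remark 7.** Theorem 2 can reject a pair that passes the index tests of [3, 4]. Take $u=(\alpha,\beta)$ and

$$
\Delta x=\alpha^3+\beta R(\alpha,\beta),\qquad g=-\alpha^2-\beta^2,
$$

where $R$ is any smooth function with $R(u)=O(|u|^2)$. Here $d=1$. The abnormal multipliers have zero second variation, so those tests are satisfied. The pair is $\{0\}$-controllable by $u(\xi)=(\xi^{1/3},0)$, while every normal multiplier has index $2$. By Theorem 2, it is not a weak local minimum.
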